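\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite,theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Global Stability of Real-Time Multi-Input MPC:\\
An Obstruction and a State-Independent Stopping Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input-constrained linear-quadratic model predictive control (MPC) is feasible at every state. This paper asks whether a fixed horizon and a fixed number of solver iterations can also make it globally stable whenever some bounded feedback achieves this. With several inputs, the answer can be negative for every tuning. Suppose that the system matrix is a single Jordan block with eigenvalue one, the input matrix has rank at least five, and the controller imposes a Euclidean bound on the input. Then the closed loop has unbounded trajectories for every horizon and all positive definite weights, with the exact minimizer or with any number of projected gradient iterations. The same holds for a controllable plant with four states and two box-constrained inputs. We then remove the obstruction by tightening the constraints. For every stabilizable plant with $n\ge1$ eigenvalues on the unit circle and none outside, and for arbitrary positive definite stage weights, we construct a terminal weight and stage-dependent boxes that leave $n$ decision variables free. The resulting MPC is globally stable with one coordinate descent sweep, or $n$ diagonally scaled projected gradient iterations, per sample.
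\end{abstract}

\section{Introduction}

Model predictive control (MPC) selects each control action by minimizing a predicted cost over a finite horizon~\cite{RMD}. A widely used form combines a linear model, quadratic weights, and bounds on the inputs. The online problem is then strongly convex, has a fixed size, and is feasible at every state.

In real time, the solver is stopped after a prescribed number of iterations. Counts that guarantee regional stability are available for gradient methods~\cite{Liao} and splitting methods~\cite{Srikanthan}. A count that depends only on the dimension and the tolerance certifies optimization accuracy in~\cite{Wu}. Fedorov\'a et al.~\cite{Fedorova} proposed one criterion for all linearly convergent methods and all initial states. Their analysis assumes that the region of attraction of the exact controller contains every feasible state. With input constraints only, this means global stability. Two questions follow. Can tuning meet this premise whenever the plant permits it? Can a fixed number of iterations preserve it?

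The admissible plants are known. A bounded feedback can stabilize a linear plant globally if and only if the plant is stabilizable and has no eigenvalue outside the unit circle~\cite{YSS}. The feedbacks are built from several saturations, following~\cite{Teel,SSY}. In continuous time, one saturated linear function already fails for three integrators~\cite{Fuller,SY}. That result does not settle the MPC question, because every predicted input contributes a further saturation. Table~\ref{tab} lists global results for MPC. Stable plants are covered by~\cite{RM}, and neutrally stable plants by~\cite{Kim} with a non-quadratic terminal cost. For Jordan blocks on the unit circle, the scheme of~\cite{ZBM} uses finitely many moves but adapts an infinite-horizon objective to the growth of the prediction. The schemes of~\cite{Casavola,Wang} adjust a horizon or a gain according to the state. Deciding global stability of a given linear MPC is impossible in general~\cite{Lofberg}, which does not say whether a stabilizing tuning exists.

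This paper treats both questions for plants with several inputs. It makes two contributions.
(i) We prove that there are globally stabilizable plants for which no horizon and no positive definite weights give global stability when the MPC uses the true input set (Theorem~\ref{thm:no}). For a Euclidean bound, the failure occurs for an open set of input matrices.
(ii) For every globally stabilizable plant and all positive definite stage weights, we construct a terminal weight and tightened boxes that give global stability (Theorem~\ref{thm:yes}). One coordinate descent sweep per sample preserves it (Theorem~\ref{thm:stop}).
The growing oscillation behind (i) is of Fuller's type, but our argument needs no lower bound on the restoring input. The mechanism behind (ii) is the nested saturation of~\cite{Teel,YSS}. The new point there is its realization by an ordinary MPC cost with prescribed stage weights and a truncated solver.

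\begin{table}[htbp]
\centering\scriptsize
\caption{Selected global stability results for input-constrained MPC.}
\label{tab}
\begin{tabular}{|c c c|}
\hline
Reference & Unit-circle modes & Main ingredient\\ \hline\hline
\cite{RM} & none & Lyapunov terminal weight\\
\cite{Kim} & semisimple & non-quadratic terminal cost\\
\cite{ZBM} & arbitrary & growth-dependent objective\\
\cite{Casavola,Wang} & arbitrary & state-dependent horizon or gain\\
Theorems~\ref{thm:yes}, \ref{thm:stop} & arbitrary & one fixed QP, tightened boxes\\
\hline
\end{tabular}
\end{table}

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $e_i$ is the $i$-th unit vector. $\Proj$ is the Euclidean projection, and $\Delta y(t)=y(t+1)-y(t)$. The $i$-th input channel is $u^{(i)}$. A box is a product of compact intervals, which may be single points.

\section{Preliminaries}

Consider the plant
\begin{equation}\label{plant}
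x(t+1)=Ax(t)+Bu(t),\qquad u(t)\in\U\subset\R^{n_u},
\end{equation}
where $\U$ is compact and convex, with the origin in its interior.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable. The matrix $A$ has $n\ge1$ eigenvalues on the unit circle, counted with algebraic multiplicity, and none outside.
\end{assumption}

Apart from the trivial case of a Schur matrix $A$, these are exactly the globally stabilizable plants~\cite{YSS}. The MPC problem at the state $x$ is
\begin{equation}\label{mpc}
\begin{aligned}
V(x)=\min\;&\|x_N\|_P^2+\sum_{j=0}^{N-1}\big(\|x_j\|_Q^2+\|u_j\|_R^2\big)\\
\text{s.t. }&x_{j+1}=Ax_j+Bu_j,\;\; u_j\in\U_j,\;\; x_0=x .
\end{aligned}
\end{equation}
Here $P,Q,R\succ0$, the sets $\U_j$ are compact, convex and contain the origin, and $\U_0\subseteq\U$. Stage-dependent sets are also allowed in~\cite{Fedorova}. Unlike that paper, we require neither a Riccati terminal weight nor sets $\U_j$ with nonempty interior.

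Let $\bu$ stack the predicted inputs. Eliminating the states gives the objective $\bu^\top H\bu+2\bu^\top Sx$ with $H\succ0$, and we write $\bu^\star$ for the constrained minimizer. The first block row of $S$ is $B^\top WA$, where
\begin{equation}\label{W}
W=(A^{N-1})^\top PA^{N-1}+\sum_{j=0}^{N-2}(A^j)^\top QA^j\succ0 .
\end{equation}

A real-time controller starts from a feasible guess $\bu^0$, performs $m\ge1$ iterations, and applies the first block of $\bu^m$. The guess and the number $m$ may change from sample to sample.

\begin{example}[Projected gradient descent method]\label{ex:pg}
The PGDM iteration is
\[
\bu^{m+1}=\Proj_{\U_0\times\dots\times\U_{N-1}}\big(\bu^m-\alpha(H\bu^m+Sx)\big)
\]
with a fixed $\alpha>0$. If the sets are boxes, $\alpha$ may be a positive diagonal matrix. The choice $\alpha=\diag(H)^{-1}$ is called the \emph{scaled PGDM}.
\end{example}

\begin{example}[Coordinate descent]\label{ex:cd}
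For boxes, one iteration, or \emph{sweep}, minimizes the objective over each scalar variable in turn, from the last stage to the first.
\end{example}

We call the closed loop \emph{globally stable} if every trajectory converges to the origin and the origin is locally exponentially stable, uniformly over the permitted guesses and iteration numbers.

\begin{remark}
The analysis in~\cite{Fedorova} bounds $|V(x)-V(x')|$ by a function of $\|x-x'\|$ alone. On the whole space, such a bound would force $V$ to grow at most linearly, whereas $V(x)\ge\|x\|_Q^2$. A global result therefore needs another argument. Our proofs do not use $V$.
\end{remark}

\section{Obstruction to Global Stability}\label{sec:no}

For the exact minimizer and for both examples, the applied input has the form
\begin{equation}\label{form}
u(t)=\Proj_{\U_0}\big(-Mx(t)+w(t)\big),\quad M=\alpha_0B^\top WA .
\end{equation}
Here $\alpha_0$ is a positive scalar or a positive diagonal matrix, and $\|w(t)\|$ has a bound that is independent of the trajectory. For the examples, \eqref{form} is the last update of $u_0$, with the bounded iterates collected in $w$. For the exact minimizer, it follows because $\bu^\star$ is a fixed point of the PGDM.

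We will reduce \eqref{form} to a statement about scalar sequences. Fix $r\ge4$ and $C\ge2$. For a real sequence $y$, put $y_i=\Delta^{i-1}y$. Call a time $t$ \emph{dominant} if
\begin{equation}\label{dom}
|y_1(t)|\ge C\Big(1+\sum_{i=2}^r|y_i(t)|\Big).
\end{equation}

\begin{proposition}\label{prop:swing}
There is $\Lambda_0=\Lambda_0(r,C)$ with the following property. Let $\varsigma\in\{-1,1\}$. Suppose that $|\Delta^ry|\le C$ at all times, that $\varsigma\,y\,\Delta^ry\ge0$ at all dominant times, and that $y_i(0)\ge\Lambda_0$ for $i=1,\dots,r$. Then $y$ is unbounded.
\end{proposition}

\begin{proof}
In this proof $O(1)$ depends only on $r$ and $C$, and $\Lambda_0$ is taken sufficiently large.

\emph{Step 1: growth implies dominance.} Choose an integer $K\ge\max\{r,C\}$ such that every polynomial $f$ of degree at most $r-2$ satisfies
\[
\sum_{s=1}^K|f(-s)|\ge2C\sum_{i=0}^{r-2}|\Delta^if(0)| .
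\]
Such a $K$ exists. After rescaling $s$ by $K$, convergence of Riemann sums and equivalence of norms bound the left side below by $c_rK\max_{|s|\le K}|f(s)|$ for large $K$, with $c_r>0$. The right side is at most $2^rC$ times this maximum.

Given $t\ge K$, take $f$ with $\Delta^if(0)=y_{i+2}(t)$. Then $y_2(t-s)=f(-s)+O(1)$ for $1\le s\le K$. If $y_1(t-K)\ge\Lambda_0$ and $y_2\ge0$ on $[t-K,t)$, we obtain both $y_1(t)\ge\Lambda_0$ and
\[
y_1(t)\ge2C\sum_{i=2}^r|y_i(t)|-O(1).
\]
Averaging the two bounds shows that $t$ is dominant.

If $\varsigma=1$, all of $y_1,\dots,y_r$ are positive on $[0,K]$. By induction, every $t\ge K$ is dominant and $y_r$ is nondecreasing from time $K$ on. Hence $y\to\infty$. From now on let $\varsigma=-1$.

\emph{Step 2: signs at the end of a swing.} Call $t_0$ a \emph{start of size} $\Lambda\ge\Lambda_0$ if
\[
y_i(t_0)\ge\Lambda\quad(i<r),\qquad y_r(t_0)\ge-2KC .
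\]
Time $0$ is a start. Put $t_1=t_0+K$. On $[t_0,t_1]$ we have $y_{r-1}\ge\Lambda-O(1)>0$, so $y_1,\dots,y_{r-2}$ are nondecreasing there. By Step~1, $t_1$ is dominant. Let $\tau$ be the first later time that is not dominant. Since $|y_2|\le|y_1|/2$ at dominant times, $y_1$ is positive on $[t_1,\tau]$. Therefore $y_r$ is nonincreasing on this interval.

If $\tau=\infty$, then $y_r$ is never negative from $t_1$ on, as otherwise $y_1\to-\infty$. Thus $y_{r-1}\ge\Lambda-O(1)$ forever, and $y\to\infty$.

Let $\tau<\infty$. On $[t_1,\tau]$, once $y_r$ is negative it stays negative. Suppose that $y_{i+1}$ has this property. As $y_i(t_1)>0$, the sequence $y_i$ can become negative only after $y_{i+1}$ has done so, and it then keeps decreasing. So $y_i$ has the property as well. By Step~1, $y_2$ is negative at some time in $(t_1,\tau)$. Consequently
\begin{equation}\label{signs}
y_2(\tau),\dots,y_r(\tau)<0 .
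\end{equation}

\emph{Step 3: the next swing is larger.} Let $(\hat y_1,\dots,\hat y_r)$ equal $(y_1,\dots,y_r)$ up to time $\tau$ and continue with zero $r$-th difference. Put $t_2=\tau+K$. We have $\binom K{i-1}\ge K\ge C$ for $2\le i\le r$, and $\tau$ is not dominant. Hence
\[
\hat y_1(t_2)=y_1(\tau)-\sum_{i=2}^r\binom K{i-1}|y_i(\tau)|\le C .
\]
With $\ell=t_2-t_1$, the discrete Taylor formula gives
\[
\begin{aligned}
\hat y_1(t_2)={}&\sum_{i=1}^{r-2}\binom\ell{i-1}y_i(t_1)\\
&+\sum_{s=0}^{\ell-1}\binom{\ell-1-s}{r-3}\hat y_{r-1}(t_1+s).
\end{aligned}
\]
The first sum is at least $\Lambda>C$, so the second is negative. The mean of $s/\ell$ under the weights of the second sum is
\[
\bar s=\frac{\binom\ell{r-1}}{\ell\binom\ell{r-2}}=\frac{\ell-r+2}{\ell(r-1)}\in\Big(0,\frac13\Big].
\]
The sequence $\hat y_{r-1}$ is concave on $[t_1,t_2]$ and lies above its chord. Therefore $(1-\bar s)y_{r-1}(t_1)+\bar s\,\hat y_{r-1}(t_2)<0$, which yields
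\[
\hat y_{r-1}(t_2)\le-2\Lambda+O(1).
\]
By \eqref{signs}, all of $\hat y_2,\dots,\hat y_r$ are negative at $t_2$. It follows that $\hat y_i(t_2+r)\le C+\hat y_{r-1}(t_2)$ for every $i<r$. At most $2K$ steps separate $\tau$ from $t_2+r$. At the latter time we thus have $y_i=\hat y_i+O(1)$ and $y_r\le2KC$.

Hence $t_2+r$ is a start of size $3\Lambda/2$ for $-y$, which obeys the same bound and sign condition. Repeating Steps 2 and 3 proves the claim.
\end{proof}

Let $J_n$ be the $n\times n$ upper triangular Jordan block with eigenvalue one. Write $\beta^\top$ for the last row of $B$. The pair $(J_n,B)$ is controllable, and satisfies Assumption~\ref{ass}, exactly when $\beta\ne0$.

\begin{theorem}[No stabilizing tuning]\label{thm:no}
Let $A=J_n$ and $\beta\neq0$. Assume one of the following.
\begin{itemize}
\item[(a)] $\U$ is the Euclidean unit ball, and the range of $B$ contains a nonzero vector whose last four entries vanish. The range condition holds whenever $\operatorname{rank}B\ge5$.
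\item[(b)] $\U=[-1,1]^2$, $|\beta_1|=|\beta_2|$, and the range of $B$ contains a nonzero vector whose last three entries vanish.
\end{itemize}
Let $\U_0=\U$. Then, for every $N$, all $P,Q,R\succ0$ and all $\U_1,\dots,\U_{N-1}$, there is a nonempty open set of initial states from which the closed loop is unbounded. This holds for the exact minimizer, and for Examples~\ref{ex:pg} and~\ref{ex:cd} with any feasible guesses and any iteration numbers.
\end{theorem}

\begin{proof}
Denote the components of $x$ by $\xi_1,\dots,\xi_n$ and put $d=Bu$. Then $d$ is bounded and
\begin{equation}\label{chain}
\Delta\xi_i=\xi_{i+1}+d_i\;\;(i<n),\qquad\Delta\xi_n=d_n=\beta^\top u .
\end{equation}

\emph{Reduction.} Let $Bq\ne0$ be the vector in the hypothesis. By \eqref{W}, $q^\top B^\top WBq>0$, so $MA^{-1}Bq\ne0$. The vector $A^{-1}Bq$ has the same vanishing last entries as $Bq$. Thus the first nonzero column of $M$ has index at most $n-4$ in case (a), and at most $n-3$ in case (b). Earlier components of $x$ affect later ones only through the bounded signal $w$. We discard them and renumber. We may therefore assume
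\[
a:=Me_1\ne0,\qquad n\ge5\text{ in (a)},\qquad n\ge4\text{ in (b)}.
\]

We will use outputs $y$ such that, for some $j\in\{1,2\}$ and $r=n-j+1$,
\begin{equation}\label{out}
(y_1,\dots,y_r)^\top=\Theta\,(\xi_j,\dots,\xi_n)^\top+O(1),
\end{equation}
where $\Theta$ is unit upper triangular. The initial condition of Proposition~\ref{prop:swing} then holds on a nonempty open set of states. Moreover, given $h\in\mathbb N$ and $\varepsilon>0$, a sufficiently large $C$ in \eqref{dom} ensures that every dominant $t$ satisfies
\begin{equation}\label{win}
|\xi_j(s)-y(t)|+1+\sum_{i>j}|\xi_i(s)|\le\varepsilon|y(t)|
\end{equation}
for $t\le s\le t+h$. Indeed, by \eqref{chain} and \eqref{out}, the left side is at most a constant times $1+\sum_{i=2}^r|y_i(t)|$. For each output below, $\Delta^ry$ is bounded, so only the sign condition remains to be checked.

\emph{Case (b).} Choose a channel $i$ with $a_i\ne0$, and let $g$ be the column of $B$ for the other channel. As $g_n\ne0$, there is a row $c=(1,c_2,\dots,c_n)$ with $c(A-I)^kg=0$ for $0\le k\le n-2$. The output $y=cx$ satisfies \eqref{out} with $j=1$, and
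\[
\Delta^ny=\beta^\top u+\sum_{k=0}^{n-2}c(A-I)^kBe_i\;\Delta^{n-1-k}u^{(i)} .
\]
Take $h=n$ and $\varepsilon$ small. At a dominant $t$, \eqref{form} and \eqref{win} give $u^{(i)}(s)=-\sgn(a_iy(t))$ throughout the window. Hence $\Delta^ny(t)=\beta^\top u(t)$. Since $|\beta_1|=|\beta_2|$, this number is zero or has the sign of $\beta_iu^{(i)}(t)$. Proposition~\ref{prop:swing} applies with $\varsigma=-\sgn(\beta_ia_i)$.

For case (a), put $b=Me_2$. There are three possibilities.

\emph{Case (a1): $\beta^\top a\ne0$.} Take $y=\xi_1$, $j=1$ and $h=n$. At a dominant $t$, we have $u(s)=-\sgn(y(t))\,a/\|a\|+O(\varepsilon)$ on the window. Therefore
\[
\Delta^ny(t)=\sum_{i=1}^n\Delta^{n-i}d_i(t)=-\sgn(y(t))\frac{\beta^\top a}{\|a\|}+O(\varepsilon).
\]
Proposition~\ref{prop:swing} applies with $\varsigma=-\sgn(\beta^\top a)$.

\emph{Case (a2): $\beta^\top a=0\ne\beta^\top b$.} Put $\varsigma=-\sgn(\beta^\top b)$ and
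\[
y(t)=\frac1K\sum_{s=t}^{t+K-1}\xi_2(s),
\]
with a new integer $K$ to be chosen. Then \eqref{out} holds with $j=2$ and $r=n-1\ge4$. Take $h=K+n$ and let $t$ be dominant. By symmetry, assume $y(t)>0$. On the window,
\[
Mx(s)-w(s)=\xi_1(s)\,a+y(t)\,b+O(\varepsilon y(t)).
\]
The vectors $a$ and $b$ are linearly independent. For small $\varepsilon$, the norm of this expression is thus comparable to $|\xi_1(s)|+y(t)$ and exceeds one. Put
\[
\psi(s)=\frac{y(t)}{|\xi_1(s)|+y(t)}\in(0,1].
\]
Normalizing the expression gives
\begin{equation}\label{psi}
\begin{gathered}
\varsigma\,\beta^\top u(s)\ge c_1\psi(s),\\
\big\|u(s)+\sgn(\xi_1(s))\,a/\|a\|\big\|\le c_2\psi(s).
\end{gathered}
\end{equation}
The positive constants $c_1,\dots,c_4$ in this case do not depend on $K$. For small $\varepsilon$ we also have $|\Delta\xi_1|\le2y(t)$, so $1/\psi$ is $2$-Lipschitz.

Let $\psi_*=\psi(s_*)$ be the maximum of $\psi$ on the window. Any two values of $u$ there differ by at most $c_3\psi_*$. If $\xi_1$ keeps a strict sign, this follows from \eqref{psi}. Otherwise $\psi_*\ge1/3$, and it follows from $\|u\|\le1$.

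Now sum the identity $\Delta^r\xi_2=\sum_{i=2}^n\Delta^{n-i}d_i$ over $K$ steps. The terms with $i<n$ telescope, which leaves
\[
\varsigma K\,\Delta^ry(t)\ge c_1\sum_{s=t}^{t+K-1}\psi(s)-c_4\psi_* .
\]
The Lipschitz bound and $\psi_*\le1$ imply $\psi(s)\ge\psi_*/(1+2|s-s_*|)$. Hence
\[
\varsigma K\,\Delta^ry(t)\ge\psi_*\Big(c_1\sum_{i=1}^K\frac1{1+2(n+i)}-c_4\Big).
\]
Choose $K$ so that the bracket is positive, and then choose $C$. Proposition~\ref{prop:swing} applies.

\emph{Case (a3): $\beta^\top a=\beta^\top b=0$.} Take all $\xi_i(0)\in(\Lambda,2\Lambda)$ with $\Lambda\ge1+4\sup\|d\|$. Suppose that $\xi_n\in[\Lambda/2,3\Lambda]$ up to time $t$. Downward induction on $i$ gives $\xi_{i+1}/2\le\Delta\xi_i\le2\xi_{i+1}$ up to that time. So $\xi_i(t)$ lies between two positive multiples of $\Lambda(1+t)^{n-i}$, with constants independent of $\Lambda$ and $t$. Beyond a time that does not depend on $\Lambda$, we get
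\[
|\beta^\top u(t)|\le\frac{|\beta^\top(Mx-w)|}{\|Mx-w\|}=O\big((1+t)^{-2}\big).
\]
The accumulated change of $\xi_n$ is thus bounded independently of $\Lambda$ and $t$. For large $\Lambda$, the component $\xi_n$ never leaves $[\Lambda/2,3\Lambda]$, and $\xi_1\to\infty$.
\end{proof}

\begin{remark}\label{rem:scope}
The weights enter the proof only through $W\succ0$, so stage-dependent positive definite weights do not help. For the exact minimizer, a linear change of input variables extends case (a) to every nondegenerate ellipsoid $\U_0$ centered at the origin. The conditions $\operatorname{rank}B\ge5$ and $\be\!ta\ne0$ persist under small perturbations of $B$. Case (b), in contrast, uses the equality $|\beta_1|=|\beta_2|$.
\end{remark}

\section{Global Stopping Criterion}\label{sec:yes}

The obstruction arises because a large state component pushes the input to a part of the boundary of $\U_0$ where the other components cannot be regulated. We now choose the constraints and the terminal weight so that a later mode disturbs an earlier one only slightly. Let Assumption~\ref{ass} hold, and let $Q,R\succ0$ be arbitrary.

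\subsection{Constraints}

Choose coordinates $x=(\xi,x^s)$ in which $A=\diag(A_c,A_s)$, where $A_s$ is Schur and $A_c\in\R^{n\times n}$ has its spectrum on the unit circle. Let $g_i$ be the $\xi$-part of the $i$-th column of $B$. Let $X_i$ be the smallest $A_c$-invariant subspace containing $g_i,\dots,g_{n_u}$, and let $X_{n_u+1}=\{0\}$. Stabilizability gives $X_1=\R^n$. Put
\[
n_i=\dim(X_i/X_{i+1}),\qquad N=\max_in_i\le n .
\]
Fix any box $I_1\times\dots\times I_{n_u}\subseteq\U$ with $[-\rho,\rho]\subseteq I_i$ for some $\rho>0$. For $\theta\in(0,1)$ define
\begin{equation}\label{boxes}
\U_j=\big\{u:\;u^{(i)}\in\theta^jI_i\text{ if }j<n_i,\;\;u^{(i)}=0\text{ if }j\ge n_i\big\}.
\end{equation}
If $\U$ is itself a box and all $n_i\ge1$, we can take $\U_0=\U$.

From now on, $\bu\in\R^n$ contains only the free variables $u_j^{(i)}$ with $j<n_i$, and $H,S$ are restricted accordingly. We number the pairs $(i,j)$ lexicographically by $k=1,\dots,n$ and write
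\[
b_k=A_c^{-j-1}g_i,\qquad\rho_k=\theta^j\rho .
\]
The vectors $b_k$ of channel $i$ project to a basis of $X_i/X_{i+1}$.

\subsection{Terminal weight}

Factor the characteristic polynomial of $A_c^{-1}$ on $X_i/X_{i+1}$ into factors $s\mp1$ and $s^2-2s\cos\varphi+1$ with $\sin\varphi\ne0$. Starting from $\pi_0=1$, process these factors one at a time. A linear factor defines $\pi_{j+1}=(s\mp1)\pi_j$. A quadratic factor defines
\[
\pi_{j+1}=(s-\cos\varphi)\pi_j,\quad\pi_{j+2}=(s^2-2s\cos\varphi+1)\pi_j .
\]
For the index $k$ of $(i,j)$, put $f_k=\pi_j(A_c^{-1})A_c^{-1}g_i$, and let $F=[f_1\cdots f_n]$. Each $\pi_j$ is monic of degree $j$. Hence $F$ is invertible and $[b_1\cdots b_n]=FL$, where $L$ is unit upper triangular and block diagonal with respect to the channels.

For the two kinds of factors we have, respectively, $s\pi_j=\pm\pi_j+\pi_{j+1}$ and
\[
\begin{aligned}
s\pi_j&=\cos\varphi\,\pi_j+\pi_{j+1},\\
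s\pi_{j+1}&=-\sin^2\!\varphi\,\pi_j+\cos\varphi\,\pi_{j+1}+\pi_{j+2}.
\end{aligned}
\]
Also $\pi_{n_i}(A_c^{-1})X_i\subseteq X_{i+1}$. It follows that $G=F^{-1}A_cF$ is block lower triangular, with diagonal blocks
\begin{equation}\label{blocks}
\pm1\qquad\text{or}\qquad\begin{bmatrix}\cos\varphi&\sin^2\varphi\\-1&\cos\varphi\end{bmatrix}.
\end{equation}

Put $z=F^{-1}\xi$ and $v=L\bu$. The $\xi$-part of $x_N$ is then $A_c^NF(z+v)$. If the first input of the plan $\bu$ is applied, the next value of $z$ is
\begin{equation}\label{dyn}
z^+=G(z+v)-Tv .
\end{equation}
Here $T=L\Sigma L^{-1}$, and $\Sigma$ shifts the plan of each channel one stage earlier. To see \eqref{dyn}, multiply $\xi+\sum_kb_k\bu_k$ by $A_c$ and subtract the terms with $j\ge1$. The matrix $T$ is strictly upper triangular and block diagonal with respect to the channels.

For a parameter $\mu>0$, define $P=\diag(P_c,I)$ by
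\begin{equation}\label{P}
\begin{gathered}
(A_c^NF)^\top P_c\,(A_c^NF)=D+Z,\\
D=\diag(\mu,\mu^2,\dots,\mu^n),
\end{gathered}
\end{equation}
with a symmetric matrix $Z$ specified next. We have
\[
H\bu+Sx=L^\top(D+Z)(z+v)+H_0\bu+S_0z+S_1x^s .
\]
The matrices $H_0,S_0,S_1$ come from the stage costs and from the terminal cost on $x^s$. They do not depend on $\mu$, $\theta$ or $Z$. Let $Z$ be the unique symmetric matrix for which $Z+L^{-\top}S_0$ is strictly lower triangular. Then $P\succ0$ for large $\mu$, and
\begin{equation}\label{grad}
\begin{gathered}
H\bu+Sx=L^\top D\,(z+v+\eta),\\
|\eta_k|\le\frac c\mu\Big(\sum_{l<k}|z_l|+\|\bu\|+\|x^s\|\Big).
\end{gathered}
\end{equation}
In this section, $c$ and the constants in $O(\cdot)$ are independent of $\theta$, of large $\mu$, and of the trajectory. The purpose of $Z$ is to remove $z_k,\dots,z_n$ from $\eta_k$. These coordinates are unbounded, so a small coefficient would not suffice.

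\subsection{Stability and number of iterations}

Each block in \eqref{blocks} is handled by the following estimate.

\begin{proposition}\label{prop:layer}
Let $\Omega$ be a scalar in $[-1,1]$, or a planar rotation by an angle $\varphi$ with $\sin\varphi\neq0$. There is $c_0>0$ with the following property. Let $\varrho>0$, let $\mathcal I(t)\supseteq[-\varrho,\varrho]$ be compact intervals, and let
\[
\zeta(t+1)=\Omega\big(\zeta(t)+e_1\Proj_{\mathcal I(t)}(-\zeta_1(t))\big)+\omega(t).
\]
If $\|\omega(t)\|\le c_0\varrho$ for all large $t$, then $\|\zeta(t)\|\le\varrho/2$ for all large $t$.
\end{proposition}

\begin{proof}
For $\omega=0$, each step is a nonexpansive map. It reduces $\|\zeta\|^2$ by at least $|\zeta_1|\min\{|\zeta_1|,\varrho\}$. Put $\sigma=|\sin\varphi|/3$, or $\sigma=1/3$ in the scalar case. If $|\zeta_1|<\sigma\|\zeta\|$, then $|\zeta_2|\ge2\|\zeta\|/3$, and the next first coordinate has magnitude at least $2\sigma\|\zeta\|-\sigma\|\zeta\|$. So the first coordinate has magnitude at least $\sigma\|\zeta(t)\|$ at time $t$ or $t+1$.

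Comparing with the undisturbed steps for the same intervals, we obtain for large $t$
\[
\|\zeta(t+2)\|\le\|\zeta(t)\|-\frac{\sigma^2}2\min\{\|\zeta(t)\|,\varrho\}+2c_0\varrho .
\]
For $c_0=\sigma^2/16$, the right side is an increasing function of $\|\zeta(t)\|$ whose iterates converge to $\varrho/4$.
\end{proof}

\begin{theorem}[Global stability with a margin]\label{thm:yes}
Let Assumption~\ref{ass} hold and let $Q,R\succ0$. There are $\theta\in(0,1)$, $\delta>0$ and $\mu_0$ such that, for every $\mu\ge\mu_0$, the MPC defined by \eqref{boxes} and \eqref{P} is globally stable under all applied inputs satisfying
\begin{equation}\label{err}
\|u(t)-u_0^\star(x(t))\|\le\delta\min\{1,\|x(t)\|\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta\le1$, and evaluate $v$ and $\eta$ at $\bu=\bu^\star(x(t))$. The input error adds $O(\delta)$ to \eqref{dyn}. Since the input is bounded and $A_s$ is Schur, $\|x^s\|\le c$ for all large $t$. If $l>k$ belongs to the same channel as $k$, then $\bu_l$ and $v_l$ are $O(\theta\rho_k)$. Therefore
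\begin{equation}\label{small}
|v_k-\bu_k|+|(Tv)_k|\le c\,\theta\rho_k .
\end{equation}

\emph{Step 1: the constraints are released one by one.} We prove by induction on $k$ that, for all large $t$,
\begin{equation}\label{ind}
|z_k|\le\rho_k/4,\qquad z_k+v_k+\eta_k=0 .
\end{equation}
Assume this for the indices below $k$, and let $t$ be large. By \eqref{grad}, $\eta_1,\dots,\eta_k$ are $O(1/\mu)$. Hence $z_l+v_l=O(1/\mu)$ for $l<k$.

The matrix $L^\top$ is unit lower triangular. The $k$-th entry of $H\bu^\star+Sx$ is therefore $\mu^k(z_k+v_k+\eta_k)$, and the optimality condition for the $k$-th variable reads
\begin{equation}\label{kkt}
v_k=\Proj_{\mathcal I(t)}(-z_k-\eta_k).
\end{equation}
Here $\mathcal I(t)$ is the constraint interval of $\bu_k$, translated by $v_k-\bu_k$. By \eqref{small}, it contains $[-\rho_k/2,\rho_k/2]$ if $\theta$ is small. Put $\tilde v=\Proj_{\mathcal I(t)}(-z_k)$, so that $v_k=\tilde v+O(1/\mu)$. Equations \eqref{blocks}, \eqref{dyn} and \eqref{small} leave three cases.
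\begin{itemize}
\item If $k$ is a scalar block, then $z_k^+=\pm(z_k+\tilde v)+\omega$.
\item If $k$ is the second index of a $2\times2$ block, then $z_k^+=\cos\varphi\,(z_k+\tilde v)+\omega$, because $z_{k-1}+v_{k-1}=O(1/\mu)$.
\item If $k$ is the first index of such a block, put $\zeta=(z_k,\,z_{k+1}\sin\varphi)$. Then $\zeta^+=\Omega(\zeta+\tilde ve_1)+\omega$, where $\Omega$ is the rotation by $-\varphi$. The term $v_{k+1}=O(\theta\rho_k)$ is included in $\omega$.
\end{itemize}
In each case,
\[
\|\omega\|\le c\,(\theta\rho_k+1/\mu+\delta).
\]
Choose $\theta$ small, and then $1/\mu_0$ and $\delta$ small compared with $\theta^{N-1}\rho$. For every $k$, we then have $|\eta_k|\le\rho_k/4$, and Proposition~\ref{prop:layer} applies with $\varrho=\rho_k/2$. It gives $|z_k|\le\rho_k/4$ for all large $t$. Thus $-z_k-\eta_k\in\mathcal I(t)$, and \eqref{kkt} completes the induction.

\emph{Step 2: the linear regime.} By \eqref{grad} and \eqref{ind}, $\bu^\star$ eventually equals the unconstrained minimizer. For large $\mu$, \eqref{grad} shows that this minimizer is
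\begin{equation}\label{lin}
\bu=-L^{-1}z+O(\|x\|/\mu).
\end{equation}
It is also feasible on a ball around the origin whose radius does not depend on $\mu$. Whenever it is feasible, \eqref{dyn} and \eqref{err} give
\[
\begin{bmatrix}z^+\\x^{s+}\end{bmatrix}
=\begin{bmatrix}T&0\\ *&A_s\end{bmatrix}\begin{bmatrix}z\\x^s\end{bmatrix}
+O\big((1/\mu+\delta)\|x\|\big).
\]
The displayed matrix does not depend on $\mu$, and it is Schur because $T$ is nilpotent. After decreasing $1/\mu_0$ and $\delta$, a quadratic Lyapunov function of this matrix contracts at every such step. This proves convergence and local exponential stability.
\end{proof}

As in~\cite{Fedorova}, we restrict the guess by
\begin{equation}\label{guess}
\bu^0\text{ feasible},\qquad\|\bu^0\|\le\gamma\|x\|
\end{equation}
for a fixed $\gamma\ge0$. This includes the cold start $\bu^0=0$ and any feasible warm start scaled toward zero to meet the bound. Equation \eqref{lin} near the origin, together with boundedness of the boxes, gives a constant $\Gamma$, independent of $\mu\ge\mu_0$, such that
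\begin{equation}\label{Gamma}
\|\bu^0-\bu^\star\|\le\Gamma\min\{1,\|x\|\}.
\end{equation}

\begin{theorem}[Global stopping criterion]\label{thm:stop}
Use the design of Theorem~\ref{thm:yes} and guesses satisfying \eqref{guess}. The real-time MPC is globally stable in each of the following cases.
\begin{itemize}
\item[(i)] The solver has feasible iterates with $\|\bu^m-\bu^\star\|\le\bar c\,\kappa^m\|\bu^0-\bu^\star\|$ for constants $\bar c>0$ and $\kappa\in(0,1)$, and
\[
m\ge\log(\bar c\,\Gamma/\delta)/\log(1/\kappa).
\]
\item[(ii)] The solver is the scaled PGDM, $\mu$ is sufficiently large, and $m\ge N$. In particular, $m=n$ suffices.
\item[(iii)] The solver is coordinate descent, $\mu$ is sufficiently large, and $m\ge1$.
\end{itemize}
The threshold on $\mu$ in (ii) and (iii) depends on the problem data and on $\gamma$, but not on the state or on $m$.
\end{theorem}

\begin{proof}
By \eqref{Gamma} and Theorem~\ref{thm:yes}, it suffices to reduce the initial error by the factor $\delta/\Gamma$. This proves (i).

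Define $E_{kl}=|H_{kl}|/H_{kk}$ for $l\ne k$, and $E_{kk}=0$. We have
\[
H_{kl}=\sum_{p\le\min\{k,l\}}\mu^pL_{pk}L_{pl}+O(1).
\]
As $\mu\to\infty$, the matrix $E$ therefore tends to $E_\infty=|L-I|$, with absolute values taken entrywise. Its nonzero entries $(k,l)$ occur only when $l$ is a later stage of the same channel. Hence $E_\infty^N=0$.

Let $\epsilon^m=|\bu^m-\bu^\star|$ entrywise. Projection onto an interval is nonexpansive, and $\bu^\star$ is a fixed point of both methods. For the scaled PGDM this gives $\epsilon^m\le E^m\epsilon^0$. Moreover,
\[
\|E^m\|\le\|E^N\|^{\lfloor m/N\rfloor}\max_{0\le j<N}\|E^j\| .
\]
The right side tends to zero as $\mu\to\infty$, uniformly in $m\ge N$. This proves (ii).

For coordinate descent, write $E=E'+E''$, where $E'$ contains the entries $(k,l)$ for which $l$ is updated before $k$. Then $\epsilon^{m+1}\le E'\epsilon^{m+1}+E''\epsilon^m$. The matrix $E'$ is nonnegative and nilpotent, so
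\[
\epsilon^{m+1}\le(I-E')^{-1}E''\epsilon^m .
\]
Later stages are updated first. Thus $E''\to0$, while $(I-E')^{-1}$ stays bounded. This proves (iii).
\end{proof}

The design is conservative. The terminal weight is large, the predicted inputs are strongly restricted, and channels with $n_i=0$ are unused. The weights $Q$ and $R$ are arbitrary but have little influence on the feedback. No bound on the loss of performance is claimed.

\section{Case Study}

We illustrate both results with two examples that can be checked by hand.

First let $A=J_5$ and $B=I$, so that every state has its own actuator. With the bound $\|u_0\|\le1$, Theorem~\ref{thm:no}(a) rules out global stability for all horizons and weights. Now replace the ball by its inscribed cube and number the inputs in reverse order. Then all $n_i=1$, and Theorem~\ref{thm:yes} gives global stability with $N=1$. A smaller input set therefore achieves what no tuning can achieve with the larger one.

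Next let $A=J_4$ and $B=[\,e_1-e_4\;\;e_4\,]$, that is,
\[
\begin{aligned}
\Delta\xi_1&=\xi_2+u^{(1)},&\Delta\xi_2&=\xi_3,\\
\Delta\xi_3&=\xi_4,&\Delta\xi_4&=u^{(2)}-u^{(1)},
\end{aligned}
\]
with $\U=[-1,1]^2$. The columns of $B$ sum to $e_1$, so Theorem~\ref{thm:no}(b) applies. No controller \eqref{mpc} with $\U_0=\U$ is globally stable, although either input alone can stabilize the plant.

The construction gives $n_1=0$, $n_2=N=4$ and $\pi_j=(s-1)^j$. Index the free variables by their stage $j=0,\dots,3$. Then
\[
v_j=\sum_{l\ge j}\binom lju_l^{(2)},\qquad(Tv)_j=\sum_{l>j}\binom{l-1}ju_l^{(2)} .
\]
Apart from the $\mu$-independent correction $Z$, the terminal cost as a function of the terminal state is
\[
\begin{aligned}
&\mu\xi_4^2+\mu^2(\xi_3-3\xi_4)^2+\mu^3(\xi_2-2\xi_3+3\xi_4)^2\\
&\qquad+\mu^4(\xi_1-\xi_2+\xi_3-\xi_4)^2 .
\end{aligned}
\]
Impose $|u_j^{(2)}|\le\theta^j$. A scalar block whose interval contains $[-\varrho,\varrho]$ satisfies $|z^+|\le\max\{|z|-\varrho,0\}+|\omega|$. For large $\mu$ and small $\delta$, Step~1 in the proof of Theorem~\ref{thm:yes} therefore works as soon as
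\[
\sum_{l=j+1}^{3}\Big[\binom lj+\binom{l-1}j\Big]\theta^{l-j}<1,\qquad j=0,1,2 .
\]
For $\theta=1/5$, the three sums are $0.496$, $0.8$ and $0.8$. Hence, for any $Q,R\succ0$ and sufficiently large $\mu$, the bounds $|u_j^{(2)}|\le5^{-j}$ and $u_j^{(1)}=0$ give global stability. From a cold start, one sweep over four scalar variables per sample suffices.

\section{Conclusions}

Global stabilizability of a multi-input plant does not imply that linear-quadratic MPC can be tuned to stabilize it globally. For the plants of Theorem~\ref{thm:no}, imposing the true input set on the applied input defeats every horizon and all positive definite weights. Tightened boxes and a suitable terminal weight remove this obstruction for every globally stabilizable plant. They also yield a stopping criterion that is independent of the state, and one coordinate descent sweep meets it.

Three questions are not resolved here: (i) whether one tightened set, constant along the horizon, suffices for every multi-input plant, (ii) whether the dimension thresholds in Theorem~\ref{thm:no} can be lowered, and (iii) how much performance a globally stabilizing design of this form can retain.

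\end{document}
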